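# Noisy estimation of simultaneously structured models: How much can a sum of norms gain?

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the denoising of a signal with several structures by least squares penalized with a sum of norms. Known lower bounds on the mean squared error (MSE) are commonly read as saying that the sum is no better than its best term. Those bounds, however, deteriorate when the entries of the signal have unequal sizes. We prove a stronger general bound and apply it to an arbitrary $n\times n$ matrix with $s$ nonzero entries, rank $r$ and effective rank $\rho\in[1,r]$. Every combination of the $\ell_1$, nuclear, and row and column $\ell_{1,2}$ norms has risk at least a constant times $\rho\,(s/r^2)\log(1+nr^2/s)$. We construct matrices that attain this bound up to an absolute constant. On these matrices, $\ell_1$ plus nuclear norm beats each single norm by a factor of order $r^2/\rho$, which is the largest possible gain up to one logarithm. Thus, up to that logarithm, the "no gain" principle holds for all matrices of bounded rank, and it fails polynomially when the rank grows.**

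***Index Terms*— simultaneous structures, sparse and low rank matrices, denoising, statistical dimension, sign patterns**

## I. Introduction

A standard way to estimate a signal $x_0$ with $S$ structures from $y=x_0+z$ is to choose one norm for each structure and solve

$$\hat x(y)=\arg\min_x\ \tfrac12\|y-x\|_2^2+\sum_{i=1}^S\lambda_i\|x\|_{(i)}. \tag{I.1}$$

Oymak, Jalali, Fazel and Hassibi [1] bounded the risk of (I.1) from below for decomposable norms whose sign vectors satisfy a positivity condition. Related bounds for compressed sensing appear in [2], [3], [4]. For sparse rank one matrices with entries of equal magnitude, these results show that adding the $\ell_1$ and nuclear norms gains at most a logarithm. The conclusion is often quoted for sparse and low rank matrices in general; see, e.g., [5], [6].

We determine how far this conclusion extends. The main results are Theorems 4.1 and 4.3.

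- Section III gives a lower bound for arbitrary norms. It implies the main theorem of [1], and needs neither decomposability nor positivity.
- Section IV gives a lower bound for every matrix, with no assumption on its entries, its support or its singular vectors. It then identifies the largest possible gain over a single norm.
- Section V constructs matrices that attain the bound. Some are well conditioned and gain a factor of order $r$. Others gain a factor of order $r^2$.

Section VI discusses consequences and remaining questions.

## II. Problem Setup

**Notation.** The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\star$ and $\|\cdot\|_1$ are the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms. The sum of the Euclidean norms of the columns is $\|\cdot\|_{1,2}$, and $\|\cdot\|_0$ counts nonzero entries. We write

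$$L(h)=h\log(1+n/h).$$

This function is increasing. It satisfies $(\log2)\min\{h,n\}\le L(h)\le n$, and $L(th)\le tL(h)$ for $t\ge1$.

### A. Simultaneous structures

Fix $0\ne x_0\in\mathbb R^d$. Let $D_i$ be the subdifferential of $\|\cdot\|_{(i)}$ at $x_0$, and let $R_i=\max_{g\in D_i}\|g\|_2$. Every $g\in D_i$ satisfies $\langle g,x_0\rangle=\|x_0\|_{(i)}$ and $|\langle g,w\rangle|\le\|w\|_{(i)}$ for all $w$.

Let $X_0=U\Sigma V^T\in\mathbb R^{n\times n}$ be a compact SVD. Its *effective rank* is

$$\rho=\|X_0\|_\star^2/\|X_0\|_F^2\in[1,\operatorname{rank}X_0].$$

Let $T=\{UA^T+BV^T\}$, with orthogonal projection $P_T$. The subgradients of the nuclear norm are $UV^T+W$ with $W\in T^\perp$ and $\|W\|\le1$. Those of the $\ell_1$ norm are $\operatorname{sgn}(X_0)+F$, where $F$ has entries in $[-1,1]$ and vanishes on the support of $X_0$.

### B. The denoising problem

Let $z$ be standard Gaussian. We use the MSE risk of [1], which by [7, Theorem 1.1] is

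$$\eta(\lambda):=\sup_{\gamma>0}\mathbb E\|\hat x(\gamma x_0+z)-\gamma x_0\|_2^2=\mathbb E\operatorname{dist}\Big(z,\sum_i\lambda_iD_i\Big)^2. \tag{II.1}$$

Set $\eta^*=\inf_{\lambda\ge0}\eta(\lambda)$. Our main lower bounds hold for the smaller quantity

$$\delta=\mathbb E\operatorname{dist}(z,K)^2\le\eta^*,\qquad K=\bigcup_{\lambda\ge0}\sum_i\lambda_iD_i .$$

• **Known results.** Suppose the norms are decomposable, with support subspaces $T_i$ and sign vectors $\mathbf e_i$, so that each $g\in D_i$ has $P_{T_i}g=\mathbf e_i$. Let $\bar{\mathbf e}_i$ be the projection of $\mathbf e_i$ onto $\bigcap_jT_j$. Assuming $\langle\bar{\mathbf e}_i,\bar{\mathbf e}_j\rangle\ge0$ for all $i,j$, Theorem 3.2 of [1] states that

$$\eta^*\ge\frac d{6S}\min_i\frac{\|\bar{\mathbf e}_i\|_2^2}{R_i^2}. \tag{II.2}$$

The strongest later general bound we know is that of [3], [4]; see also [2]. For the $\ell_1$ and nuclear norms it reads

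$$\delta\ge\min\big\{\|X_0\|_1^2/\|X_0\|_F^2,\ \rho n\big\}-2. \tag{II.3}$$

If $X_0=ab^T$, where $a,b$ each have $k$ geometrically decaying nonzero entries, then (II.2) is of order $k$ and (II.3) is bounded. Theorem 4.1 below gives $k^2\log(1+n/k^2)$ for this matrix.

## III. Bounds on MSE

The next theorem converts a lower bound on the length of the subgradients into a lower bound on the risk. It develops the circular cone argument of [3], allowing both the axis and the cross section of the cone to be chosen.

**Theorem 3.1 (General lower bound).** *Suppose $a_1,\dots,a_S>0$ satisfy*

$$\Big\|\sum_i\lambda_ig_i\Big\|_2\ge\sum_i\lambda_ia_i\quad\text{for all }\lambda_i\ge0,\ g_i\in D_i. \tag{III.1}$$

*Let $\mathcal W$ be the set of $w$ with $\|w\|_2\le1$ and $|\langle g,w\rangle|\le a_i$ for all $i$ and all $g\in D_i$. Then*

$$\eta^*\ge\delta\ge\tfrac14\,\mathbb E\max_{w\in\mathcal W}\langle z,w\rangle^2 .$$

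*Proof:* By (III.1), the compact convex set $\operatorname{conv}\bigcup_iD_i/a_i$ has distance at least one from the origin. Let $u$ be the unit vector pointing to its nearest point. Then $\langle g,u\rangle\ge a_i$ for all $g\in D_i$.

For $w\in\mathcal W$ and $g\in K$ we therefore have $\langle g,w-u\rangle\le0$. As $\|w-u\|_2\le2$, this gives $2\|z-g\|_2\ge\langle z,w-u\rangle$. With $\psi(z)=\max_{w\in\mathcal W}\langle z,w\rangle$, we obtain

$$4\operatorname{dist}(z,K)^2\ge\big(\psi(z)-\langle z,u\rangle\big)_+^2 .$$

The function $\psi$ is even and nonnegative. By convexity of $t\mapsto t_+^2$, the average of the right side at $z$ and $-z$ is at least $\psi(z)^2$. Take expectations. ∎

**Corollary 3.2.** *For any norms, $\delta\ge\mu^2d/4$, where $\mu=\operatorname{dist}\big(0,\operatorname{conv}\bigcup_iD_i/R_i\big)$.*

*Proof:* We have $0<\mu\le1$. Take $a_i=\mu R_i$. Then $\mathcal W$ contains the Euclidean ball of radius $\mu$. ∎

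**Interpretation.** Under the assumptions of (II.2), projection onto $\bigcap_jT_j$ gives

$$\mu^2\ge\min_{t\ge0,\ \sum t_i=1}\ \sum_it_i^2\frac{\|\bar{\mathbf e}_i\|_2^2}{R_i^2}\ge\frac1S\min_i\frac{\|\bar{\mathbf e}_i\|_2^2}{R_i^2}.$$

So Corollary 3.2 implies (II.2). Pairing with $x_0$ gives $\mu\ge\min_i\|x_0\|_{(i)}/(R_i\|x_0\|_2)$, which recovers (II.3) up to a constant. The improvement in the next section comes from better values of $a_i$.

## IV. MSE of Simultaneously Sparse and Low Rank Matrices

We allow all four matrix norms considered in [1] at once, with penalty

$$\lambda_1\|X\|_1+\lambda_2\|X\|_\star+\lambda_3\|X\|_{1,2}+\lambda_4\|X^T\|_{1,2}. \tag{IV.1}$$

A matrix is a *full $k\times k$ block* if its support is exactly a $k\times k$ submatrix. The standard Gaussian noise matrix is denoted by $Z$.

### A. Lower bound

**Theorem 4.1.** *Let $0\ne X_0\in\mathbb R^{n\times n}$ have $s$ nonzero entries, rank $r$ and effective rank $\rho$. For the penalty (IV.1),*

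$$\eta^*\ge\delta\ge c\,\rho\,L(h),\qquad h=\max\Big\{\frac s{r^2},\ \frac{\|X_0\|_1^2}{\|X_0\|_\star^2}\Big\}. \tag{IV.2}$$

*If $X_0$ is a full $k\times k$ block, then also $\eta^*\ge rk$.*

The second entry of the maximum accounts for (II.3). The first depends only on the support size and the rank. To obtain it, we replace $X_0$ by a matrix with compatible signs whose mass is spread out. Say that $Y$ *conforms* to $X$ if $X_{ij}Y_{ij}>0$ whenever $Y_{ij}\ne0$.

**Lemma 4.2.** *If $X\ne0$ has rank $r$ and $s$ nonzero entries, then some $Y$ conforming to $X$ satisfies*

$$\operatorname{rank}Y\le r,\qquad\|Y\|_F=1,\qquad\|Y\|_1\ge\sqrt{s/r}.$$

The scaling step in the proof is due to Barthe [8] and Forster [9]. Zero entries prevent a reduction to general position, so we remove dense subspaces one at a time, in the spirit of [10].

*Proof:* We show by induction on $r$ that there is a conforming matrix of rank at most $r$ whose columns satisfy

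$$\|y_j\|_2=1,\qquad\|y_j\|_1^2\ge\|x_j\|_0/r \tag{IV.3}$$

for every nonzero column $x_j$ of $X$. Multiplying $y_j$ by $\sqrt{\|x_j\|_0/s}$ then proves the lemma.

Choose a nonempty set $I$ of nonzero rows that maximizes $|I|/\operatorname{rank}X_I$. Write $p=|I|$ and $b=\operatorname{rank}X_I$. Comparison with the set of all nonzero rows gives $p/b\ge\|x_j\|_0/r$ for every $j$. Maximality also shows that any $l$ rows of $X_I$ have rank at least $lb/p$.

Let $\xi_i\in\mathbb R^b$ be the coordinates of these rows in a basis of their span. For $t\in\mathbb R^I$ put

$$f(t)=\log\det\Big(\sum_ie^{t_i}\xi_i\xi_i^T\Big)-\frac bp\sum_it_i .$$

Order the rows by decreasing $t_i$ and select a basis $B$ greedily. It has $b$ elements, at least $lb/p$ of which lie among the first $l$ rows. Summation by parts gives $\sum_{i\in B}t_i\ge(b/p)\sum_it_i$. By the Cauchy–Binet formula, $f(t)\ge\log\big(\det(\xi_i)_{i\in B}\big)^2$. There are finitely many bases, so $f$ is bounded below. Hence $\nabla f\to0$ along some sequence of points.

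Let $D=\operatorname{diag}(e^{t_i/2})$, and let $\Pi$ project onto the column space of $DX_I$. Then $\partial_if=\Pi_{ii}-b/p$. A unit vector $y$ in this column space has $y_i^2\le\Pi_{ii}$ and $1\le\|y\|_\infty\|y\|_1$. Along our sequence, therefore, $\|y\|_1^2\ge p/b-o(1)$.

Normalize the nonzero columns of $DX_I$, pass to a convergent subsequence, and pad the limit with zero rows. The result conforms to $X$ and has rank at most $b$. It satisfies (IV.3) for each column of $X$ that does not vanish on $I$, and its other columns are zero.

The columns of $X$ that vanish on $I$ span a space of dimension at most $r-b$. If any of them is nonzero, apply the induction hypothesis to these columns and add the two matrices. ∎

*Proof of Theorem 4.1:* Let $G=\sum_{i=1}^4\lambda_iG_i$ with $G_i\in D_i$, and put $g=\|G\|_F$. We bound each weight in terms of $g$. Pairing $G$ with $X_0$ gives

$$\lambda_2\sqrt\rho\le g,\qquad\lambda_1\sqrt\rho\,\frac{\|X_0\|_1}{\|X_0\|_\star}\le g. \tag{IV.4}$$

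Next, pair $G$ with $X_0e_je_j^T$, where the column $x_j$ is nonzero. All four terms are nonnegative. For the nuclear norm this holds because $G_2^TX_0=V\Sigma V^T$. The other three subgradients have the signs of $X_0$ on its support. The third term equals $\lambda_3\|x_j\|_2$, so $\|Ge_j\|_2\ge\lambda_3$. The same argument applies to rows. If $X_0$ has $k_c$ nonzero columns and $k_r$ nonzero rows, we conclude that

$$\lambda_3\sqrt{k_c}\le g,\qquad\lambda_4\sqrt{k_r}\le g. \tag{IV.5}$$

Now take $Y$ from Lemma 4.2. Since it conforms to $X_0$, we have $\langle G_1,Y\rangle=\|Y\|_1$. Hence

$$\lambda_1\sqrt{s/r}\le g+\lambda_2\sqrt r+\lambda_3\sqrt{k_c}+\lambda_4\sqrt{k_r}\le4g\sqrt{r/\rho}.$$

Together with (IV.4), this gives $\lambda_1\sqrt{\rho h}\le4g$. Since $k_c,k_r\ge r\ge\rho$, condition (III.1) holds with

$$(a_1,a_2,a_3,a_4)=\tfrac17\sqrt\rho\,(\sqrt h,1,1,1).$$

Put $p=\min\{\lfloor nh\rfloor,n^2\}$. We have $p\ge1$ because $n,s\ge r$. The last three norms in (IV.1) are at most $\sqrt n\|\cdot\|_F$. So $\mathcal W$ contains every matrix with at most $p$ nonzero entries and Frobenius norm $\frac17\sqrt{\rho/n}$.

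Form $p$ disjoint groups of $\lfloor n^2/p\rfloor$ entries of $Z$, and take the entry of largest magnitude in each. The standard estimate for Gaussian maxima gives

$$\mathbb E\max_{\|W\|_0\le p,\ \|W\|_F=1}\langle Z,W\rangle^2\ge c\,p\log(1+n^2/p). \tag{IV.6}$$

For our $p$ we have $p\log(1+n^2/p)\ge nL(h)/2$. Theorem 3.1 now yields (IV.2).

Finally, let $X_0$ be a full block. The matrices of $T$ supported on the block form a subspace of dimension $r(2k-r)\ge rk$. Each $D_i$ projects onto a single point of this subspace, so (II.1) is at least its dimension. ∎

### B. Upper bound

The factor $\rho/r^2$ in Theorem 4.1 cannot be improved.

**Theorem 4.3.** *Let $r\ge4$ be even, let $m\ge r$ be a power of two, and put $k=rm/2+1$. Let $n\ge k$ and $\rho_0\in\{1,\dots,r\}$. There is a full $k\times k$ block $X_0\in\mathbb R^{n\times n}$ of rank $r$, with $|\rho-\rho_0|\le\frac12$, for which*

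$$\eta(\lambda_1,\lambda_2,0,0)\le C\big(rk+\rho\,L(k^2/r^2)\big).$$

*The weights depend only on $n,k,r$. If $\rho_0=r$, the nonzero singular values of $X_0$ can be taken within a factor two of each other.*

Section V constructs these matrices. Their risk is controlled by the following criterion. Its proof thresholds the noise to reduce its spectral norm, an idea used in sparse PCA [11], [12].

**Lemma 4.4.** *Let $X_0=U\Sigma V^T$ be a full $k\times k$ block of rank $r$, and let $E=\operatorname{sgn}X_0$. Suppose $\theta\ge\sqrt k$ and $A\ge1$ satisfy:*

*(a) $\|P_TE+\theta UV^T\|_F^2\le A\theta^2$;*

*(b) $\|P_{T^\perp}E\|\le4\theta/5$;*

*(c) the diagonal entries of $UU^T$ that exceed $8/\theta$ sum to at most $A$, and likewise for $VV^T$.*

*Take $\lambda_1=C_0\sqrt{\log(1+n/\theta^2)}$ and $\lambda_2=\theta\lambda_1$, where $C_0$ is a large absolute constant. Then $\eta(\lambda_1,\lambda_2,0,0)\le C(rk+A\,L(\theta^2))$.*

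*Proof:* Put $\nu=\min\{\theta^2,n\}$ and $\tau=2\sqrt{\log(n/\nu)}\le\lambda_1/2$. Note that

$$\lambda_2^2=C_0^2L(\theta^2)\ge C_0^2\max\{\nu\log2,\ \log(1+n)\}. \tag{IV.7}$$

Write $Z=Z_0+Z_1+Z_2$. Here $Z_0$ is the restriction of $Z$ to the block, and $Z_1$ is obtained by soft thresholding the other entries at level $\tau$. The remainder $Z_2$ vanishes on the block and has entries in $[-\tau,\tau]$. Since $(\tau+x)^2\ge\tau^2+x^2$ for $x\ge0$, the second and fourth moments of each entry of $Z_1$ are at most

$$\omega_2=(\nu/n)^2,\qquad\omega_4=3(\nu/n)^2 .$$

We have $P_TZ_1=UU^TZ_1+Z_1VV^T$. These two terms have disjoint supports outside the block. Let $F$ be $P_TZ_1$ with its entries clipped to $[-\lambda_1/2,\lambda_1/2]$. Let $Q\in T^\perp$ be $P_{T^\perp}(Z_0+Z_1)$ with its singular values clipped at $\lambda_2/5$. By (b),

$$G=(\lambda_1E+Z_2+F)+(\lambda_2UV^T-\lambda_1P_{T^\perp}E+Q)\in\lambda_1D_1+\lambda_2D_2 .$$

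The residual is

$$Z-G=-\lambda_1(P_TE+\theta UV^T)+P_TZ_0+(P_TZ_1-F)+\big(P_{T^\perp}(Z_0+Z_1)-Q\big).$$

We bound the expected squared Frobenius norm of each of the four terms. The first contributes at most $A\lambda_2^2$ by (a), and the second at most $2rk$.

For the third, let $\xi$ be an entry in row $i$ of $UU^TZ_1$, and put $\pi_i=(UU^T)_{ii}$. Independence gives $\mathbb E\xi^2\le\omega_2\pi_i$ and $\mathbb E\xi^4\le3\omega_4\pi_i^2$. By (c), the rows with $\pi_i>8/\theta$ contribute at most $An\omega_2\le A\nu$. For the other rows, at most $k$ of which are nonzero, we use $(|\xi|-\lambda_1/2)_+^2\le\xi^4/(4\lambda_1^2)$. They contribute at most $48kn\omega_4/\lambda_2^2\le Ck$. The same estimates apply to $Z_1VV^T$.

For the fourth, we use Latała's theorem [13]. It states that a matrix $H$ with independent centered entries satisfies

$$\mathbb E\|H\|\le C\Big[\max_i\Big(\sum_j\mathbb EH_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EH_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EH_{ij}^4\Big)^{1/4}\Big].$$

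Since $k\le\nu$, it gives $\mathbb E\|Z_0+Z_1\|\le C\sqrt\nu\le\lambda_2/10$ for large $C_0$. The map $Z\mapsto\|Z_0+Z_1\|$ is 1-Lipschitz. By Gaussian concentration and (IV.7), the fourth term contributes at most

$$n\,\mathbb E\big(\|Z_0+Z_1\|-\lambda_2/5\big)_+^2\le2n\,e^{-\lambda_2^2/200}\le2 .$$

Combine the four estimates and apply (II.1). ∎

### C. Combining the bounds

Let $\eta_{\rm single}$ be the smallest risk obtainable with only one of the four norms, optimally weighted.

**Corollary 4.5.**

*(a) For the parameters of Theorem 4.3, the infimum of $\eta^*$ over full $k\times k$ blocks of rank $r$ with $|\rho-\rho_0|\le\frac12$ is, up to absolute constants,*

$$rk+\rho_0\,\frac{k^2}{r^2}\log\Big(1+\frac{nr^2}{k^2}\Big).$$

*(b) Every nonzero matrix satisfies $\eta_{\rm single}/\eta^*\le C(r^2/\rho)\log(en)$.*

*(c) If $k\ge r^3$ and $n\ge k^3$, the matrices of Theorem 4.3 satisfy $\eta_{\rm single}/\eta^*\ge c\,r^2/\rho$.*

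*Proof:* Part (a) combines Theorems 4.1 and 4.3. For (b), compare $\eta^*\ge c\rho\min\{s/r^2,n\}$ with the standard bound $\eta_{\rm single}\le C\min\{s\log(en),rn\}$ [7, Table 1].

For (c), the projection argument that ends the proof of Theorem 4.1 shows that the nuclear norm alone has risk at least $rn$. It also shows that either $\ell_{1,2}$ norm alone has risk at least $kn$. For the $\ell_1$ norm alone, apply Theorem 3.1 with $a_1=k$, and (IV.6) with $p=k^2$. Since $n\ge k^3$, these bounds give $\eta_{\rm single}\ge ck^2\log n$. On the other hand $rk\le k^2/r^2$, so Theorem 4.3 gives $\eta^*\le C\rho(k^2/r^2)\log n$. ∎

**Remark.** The term $rk$ in (a) is absorbed when $r^3\le\rho k$ and $rk\le\rho n$. In that range (IV.2) itself is attained up to an absolute constant, including the logarithm.

## V. Matrices That Attain the Lower Bound

Two properties are needed to apply Lemma 4.4 with $\theta\asymp k/r$ and $A\asymp\rho_0$. The sign matrix must have spectral norm of order $k/r$, which is the least that Forster's inequality [9] permits. In addition, the sign matrix must nearly cancel $\theta UV^T$ in all but $O(\rho_0)$ singular directions of $X_0$. We arrange the two properties separately.

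### A. The sign pattern

Write $r=2q$ and $\mathcal J=\{1,\dots,2q\}\setminus\{2\}$, so that $|\mathcal J|=r-1$. Choose orthogonal vectors $\chi_\ell\in\{\pm1\}^m$, $\ell\in\mathcal J$, among the columns of a Hadamard matrix. Let $\phi(t)=\operatorname{dist}(t,[-1,2])^2$. For $\varepsilon>0$ define $\alpha_\ell,\beta_\ell\in\mathbb R^q$ by

$$\alpha_\ell(i)=\varepsilon^{\phi(2i-\ell)},\qquad\beta_\ell(j)=\begin{cases}0,&\ell-2j\in\{0,1\},\\ \varepsilon^{\phi(\ell-2j)},&\text{otherwise.}\end{cases}$$

As $\varepsilon\to0$, the vector $\alpha_\ell$ tends to the indicator of

$$I_\ell=\{i\in\{1,\dots,q\}:-1\le2i-\ell\le2\}.$$

This set has two elements, except that $|I_1|=|I_{2q}|=1$. The vector $\beta_\ell$ tends to the coordinate vector $e_{j_\ell}$, where $j_\ell=(\ell+1)/2$ for odd $\ell$ and $j_\ell=(\ell-2)/2$ for even $\ell$.

Let $u_\ell$ and $v_\ell$ be the unit vectors in the directions of $\alpha_\ell\otimes\chi_\ell$ and $\beta_\ell\otimes\chi_\ell$. Both families are orthonormal. Denote their limits as $\varepsilon\to0$ by $u_\ell^0$ and $v_\ell^0$.

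**Lemma 5.1.** *Fix positive numbers $d_\ell$. For all sufficiently small $\varepsilon$, the matrix $\sum_\ell d_\ell u_\ell v_\ell^T$ has no zero entry, and its sign matrix equals*

$$\sum_\ell m\sqrt{|I_\ell|}\;u_\ell^0(v_\ell^0)^T+H. \tag{V.1}$$

*Here $H$ is independent of $\varepsilon$, $\|H\|\le m$, and $Hv_\ell^0=H^Tu_\ell^0=0$ for all $\ell$.*

*Proof:* The matrix is a $q\times q$ array of $m\times m$ cells. Cell $(i,j)$ is a combination of the matrices $\alpha_\ell(i)\beta_\ell(j)\chi_\ell\chi_\ell^T$, with coefficients that have positive limits. We claim that a unique nonzero term has the smallest power of $\varepsilon$. That term determines all signs in the cell. Put $b=i-j$.

If $b\notin[-1,2]$, a nonzero term with $\ell=i+j+t$ has exponent $\phi(b-t)+\phi(b+t)$. The function $\phi$ is convex, and strictly convex near $b$, so the unique minimum is at $t=0$. This term is present, because $i+j\in\mathcal J$ and $b\notin\{0,1\}$.

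If $b\in[-1,2]$, a nonzero term has exponent zero exactly when $j=j_\ell$ and $i\in I_\ell$. There is one such index: $\ell=2j-1$ if $b\in\{-1,0\}$, and $\ell=2j+2$ if $b\in\{1,2\}$.

The sign matrix is therefore

$$\sum_\ell\big(\mathbf 1_{I_\ell}e_{j_\ell}^T+\Omega_\ell\big)\otimes\chi_\ell\chi_\ell^T,$$

where $\Omega_\ell$ is the indicator of $\{(i,j):i+j=\ell,\ i-j\notin[-1,2]\}$. Each $\Omega_\ell$ is a partial permutation matrix. On its support $2i-\ell=\ell-2j=i-j$, so it vanishes on the rows $I_\ell$ and on the column $j_\ell$. By orthogonality of the $\chi_\ell$, the matrix $H=\sum_\ell\Omega_\ell\otimes\chi_\ell\chi_\ell^T$ has the stated properties. ∎

### B. The polar factor

The polar factor of a matrix with SVD $U\Sigma V^T$ is $UV^T$. The next lemma shows that adding one row and one column to a positive diagonal matrix can reverse almost all of its polar factor.

**Lemma 5.2.** *For $\rho_0\in\{1,\dots,r\}$ there is an invertible $r\times r$ matrix $M$ with the following properties:*

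- *deleting its first row and column leaves a positive diagonal matrix;*
- *its effective rank differs from $\rho_0$ by less than $\frac12$;*
- *its polar factor $O$ satisfies $\|O+I\|_F<3\sqrt{\rho_0}$.*

*For $\rho_0=r$ one may take $M=I$.*

*Proof:* Let $p=r-\rho_0+1$ and define the $p\times p$ matrices

$$N=\begin{pmatrix}1&w^T\\ \mathbf 1&I\end{pmatrix},\quad w=(2,-2,2,\dots)^T,\qquad D=\operatorname{diag}(1,t,\dots,t^{p-1}),\quad t>0.$$

The leading principal minor of $N$ of order $j$ is $1-\sum_{i<j}w_i=(-1)^{j-1}$. As $t\to0$, the corresponding minor of $DND$ dominates all other minors of order $j$. Hence the $j$-th exterior power of $DND$, divided by its spectral norm, tends to the rank one matrix

$$(-1)^{j-1}(e_1\wedge\dots\wedge e_j)(e_1\wedge\dots\wedge e_j)^T. \tag{V.2}$$

Let $a_i,b_i$ be left and right singular vectors of $DND$, in decreasing order of singular values. A top singular pair of the exterior power is $a_1\wedge\dots\wedge a_j$ and $b_1\wedge\dots\wedge b_j$. Their outer product must therefore tend to (V.2).

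Applying this for $j=1,2,\dots$ in turn gives $a_1b_1^T\to e_1e_1^T$, and $a_jb_j^T\to-e_je_j^T$ for $j\ge2$. Thus the polar factor of $DND$ tends to $\operatorname{diag}(1,-1,\dots,-1)$.

Take $M=DND\oplus I_{\rho_0-1}$. As $t\to0$ it tends to an orthogonal projection of rank $\rho_0$, so its effective rank tends to $\rho_0$. Also $\|O+I\|_F\to2\sqrt{\rho_0}$. Any sufficiently small $t$ works. ∎

### C. Proof of Theorem 4.3

Let $\hat U=1\oplus[u_\ell]_{\ell\in\mathcal J}$ and $\hat V=1\oplus[v_\ell]_{\ell\in\mathcal J}$. These are $k\times r$ matrices with orthonormal columns. With $M$ from Lemma 5.2, set

$$X_0=\hat UM\hat V^T,$$

padded with zeros to size $n\times n$. Its nonzero singular values are those of $M$, and $UV^T=\hat UO\hat V^T$.

The limits of $\hat U$ and $\hat V$ have no zero row, since $i\in I_{2i-1}$ and $j_{2i-1}=i$. The conclusions of Lemma 5.2 persist under small changes to the first row and column of $M$. After a generic such change, the first row and column of the block have no zero entry in the limit $\varepsilon\to0$. Fix this $M$. If $\rho_0=r$, keep it close enough to $I$ that its condition number is at most two.

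By Lemma 5.1, for all small $\varepsilon$ the matrix $X_0$ is a full $k\times k$ block, and its sign matrix $E$ does not depend on $\varepsilon$. It consists of (V.1) and a border $B$ supported on the first row and column. We have $\|B\|_F^2\le2k$. Also $B\in T$, because $e_1$ lies in both the row space and the column space of $X_0$.

Put $\theta=\sqrt2\,m$, so that $k\le\theta^2\le8k^2/r^2$. Let

$$\Delta=0\oplus\operatorname{diag}\big(m\sqrt{|I_\ell|}\big)_{\ell\in\mathcal J}.$$

As $\varepsilon\to0$, Lemma 5.1 gives

$$P_TE=B+\hat U\Delta\hat V^T+o(1),\qquad\|P_{T^\perp}E\|\le\theta/\sqrt2+o(1).$$

So condition (b) of Lemma 4.4 holds for small $\varepsilon$.

The matrix $\Delta-\theta I$ has three nonzero entries, each of magnitude at most $\theta$. Hence

$$\|P_TE+\theta UV^T\|_F\le\|B\|_F+\|\Delta-\theta I\|_F+\theta\|O+I\|_F+o(1)\le\big(\sqrt2+\sqrt3+3\sqrt{\rho_0}\big)\theta+o(1).$$

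This gives condition (a) with $A=49\rho_0$.

Each $i$ belongs to at most four sets $I_\ell$, and each $j$ equals $j_\ell$ for at most two indices $\ell$. Apart from the first, the diagonal entries of $UU^T$ and $VV^T$ are therefore at most $4/m+o(1)<8/\theta$. This gives condition (c).

Lemma 4.4 and the inequality $L(\theta^2)\le8L(k^2/r^2)$ complete the proof. ∎

## VI. Conclusions and Discussion

For a matrix of rank $r$ and effective rank $\rho$, combining the usual penalties gains at most a factor of order $(r^2/\rho)\log(en)$, and a gain of order $r^2/\rho$ occurs. The matrices that achieve it are specially constructed, so the worst case conclusions of [1]–[4] remain valid.

### A. Connection to minimax estimation

In Theorem 4.3 take $m=r$ and $\rho_0=1$. Then $k\asymp r^2$ and $\eta^*\asymp rk+k\log(en/k)$. This is the order of the minimax risk for rank $r$ matrices supported on an unknown $k\times k$ submatrix [14]. Thus there are full blocks on which $\ell_1$ plus nuclear norm reaches this rate, while every single norm has risk at least $\min\{k^2,rn\}$.

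### B. Connection to compressed sensing

Exact recovery from Gaussian measurements with a regularizer $f$ has its phase transition at $\mathbb E\operatorname{dist}(z,\operatorname{cone}\partial f(x_0))^2$ measurements [15]. For a sum of norms with weights $\lambda$, this number lies between $\delta$ and $\eta(\lambda)$. Consequently (IV.2) and Theorem 4.3 also bound the location of that phase transition.

### C. Open questions

Our construction needs $k$ to be at least of order $r^2$, and we have not determined the smallest risk for larger ranks. We also leave open the logarithmic gap between parts (b) and (c) of Corollary 4.5.

## References

[1] S. Oymak, A. Jalali, M. Fazel and B. Hassibi, "Noisy estimation of simultaneously structured models: Limitations of convex relaxation," Proc. IEEE CDC, 2013.

[2] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," arXiv:1212.3753.

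[3] C. Mu, B. Huang, J. Wright and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," arXiv:1307.5870.

[4] M. Kliesch, S. J. Szarek and P. Jung, "Simultaneous structures in convex signal recovery – revisiting the convex combination of norms," arXiv:1904.07893.

[5] E. Richard, G. Obozinski and J.-P. Vert, "Tight convex relaxations for sparse matrix factorization," arXiv:1407.5158.

[6] S. Foucart, R. Gribonval, L. Jacques and H. Rauhut, "Jointly low-rank and bisparse recovery: Questions and partial answers," arXiv:1902.04731.

[7] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," Found. Comput. Math., 2016; arXiv:1305.2714.

[8] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," Invent. Math., 1998.

[9] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," J. Comput. System Sci., 2002.

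[10] I. Diakonikolas, D. M. Kane and C. Tzamos, "Forster decomposition and learning halfspaces with noise," NeurIPS, 2021.

[11] R. Krauthgamer, B. Nadler and D. Vilenchik, "Do semidefinite relaxations solve sparse PCA up to the information limit?" Ann. Statist., 2015.

[12] Y. Deshpande and A. Montanari, "Sparse PCA via covariance thresholding," J. Mach. Learn. Res., 2016.

[13] R. Latała, "Some estimates of norms of random matrices," Proc. Amer. Math. Soc., 2005.

[14] D. Yang, Z. Ma and A. Buja, "Rate optimal denoising of simultaneously sparse and low rank matrices," J. Mach. Learn. Res., 2016.

[15] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," Inf. Inference, 2014.
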